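# When to Preprocess on Shared Channels? Channel Thresholds and the Price of a Fixed Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preprocessing shortens the transmission of a status update at the expense of time and energy. For an isolated device, the decision to preprocess is governed by the age of information (AoI). We study heterogeneous devices that share $M$ identical channels, with deterministic action durations, non-preemptive transmissions and independent packet erasures. The cost is the weighted average AoI plus the energy consumption. First, we give an explicit recursion that determines the optimal cost of every such network within a factor $O(M)$. The same factor is achieved by a timetable that never observes the AoI. It ranks the channels and uses a lower one only when all higher ones are busy, and a device with one preprocessing option uses that option exactly on the channels below a threshold. Second, we determine the price of fixing each device's preprocessing decision in advance and then scheduling optimally. On one channel, this price is bounded by an absolute constant. For every fixed $M\ge2$, its worst-case order is $\Lambda^{\gamma_M}$, where $\Lambda$ is the ratio of the longest to the shortest transmission time and $\gamma_M=2^{M-1}/((2^M-1)(2^M+2))$. Finally, we show that $M$ preprocessing levels per device are sufficient, and in the worst case necessary, for a guarantee that depends on $M$ alone.

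## I. Introduction

Monitoring applications in the Internet of Things (IoT) need recent data. Freshness is commonly measured by the AoI, the time since the newest delivered update was generated [2]. A device with a processor can compress an update or extract features before sending it. Wang et al. [1] asked whether this helps and how it should be scheduled. For a single device, they proved that once the updating action with the shorter expected duration is optimal, it remains optimal at all larger ages.

On shared channels, preprocessing has a second benefit: a short transmission delays the other devices less. The single-device model cannot show this benefit. A footnote of [1] proposes to treat networks by decoupling them and applying Whittle's index policy [6]. This leaves two questions. What should trigger preprocessing in a network? And does the decision have to change over time at all?

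For one device, age thresholds have been studied for waiting [3], rate selection [4] and server selection [5]. The closest work on networks is by Tripathi et al. [7], who fix a processing time for each agent and schedule a shared channel by an index. Randomized policies are within a constant factor of optimal on one channel for single-packet updates [8], and for longer updates whose packets may be interleaved [9]. For non-preemptive updates on one channel, [10] gives an index heuristic without a guarantee. The asymptotic result for heterogeneous weakly coupled systems in [11] requires bounded rewards and an action that releases the resources in every state. Neither is available here.

Non-uniform lengths also arise in data broadcast, which corresponds to reliable channels without a choice of preprocessing. Kenyon and Schabanel [12] proved that problem strongly NP-hard and gave 3-approximation algorithms. The idea of charging a long message for the delay it imposes on the others goes back to their work. Protecting the last free channels is the classical idea of trunk reservation [13].

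In this paper we let every device choose among finitely many modes, which include the two updating actions of [1] as a special case. Our contributions are as follows.

- We give a recursion over the number of available channels whose value $\lambda^*$ satisfies $\lambda^*/(42M)\le J^*\le121\lambda^*$, where $J^*$ is the optimal cost. A policy that uses no feedback meets the upper bound, and it selects shorter transmissions as the channels fill up. To our knowledge, this is the first guarantee for joint preprocessing and non-preemptive multi-channel scheduling that is independent of the number of devices and of all their parameters.
- We determine the worst-case loss of fixing one mode per device, up to factors polynomial in $M$. For $M=1$ the loss is bounded, which supports the static design of [7] in our model. For $M=2,3,4,\ldots$ it grows as $\Lambda^{1/9},\Lambda^{2/35},\Lambda^{4/135},\ldots$. The lower bound needs only reliable channels, zero energy costs, and a single device that is able to preprocess.
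- We prove that keeping $M$ modes per device loses at most a factor $O(M)$. For $M\ge2$, keeping $M-1$ modes can lose an unbounded factor.

These are results on orders of growth. The absolute constants are large, and we have not optimized them.

Section II describes the model. Section III presents the recursion and the policy. Section IV studies restricted sets of modes, and Section V concludes. The proofs are in the Appendix.

## II. System Model

There are $N$ devices and $M$ identical channels, and time is divided into minislots $t=0,1,\ldots$. Device $i$ has a weight $w_i>0$, a packet success probability $p_{s,i}\in(0,1]$, and a finite nonempty set $\mathcal A_i$ of *modes*. A mode $a\in\mathcal A_i$ has an integer preprocessing time $T_p(a)\ge0$, an integer *length* of $u_a\ge1$ packets, and a weighted energy cost $C_a\ge0$. The device of [1] has a direct mode of length $T_u$ with no preprocessing time, and a preprocessing mode of length $T_u'$.

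A device that is not busy may stay idle or start a fresh update in any of its modes. An update in mode $a$ keeps the device busy for $L_a=T_p(a)+u_a$ minislots. It holds one channel during the last $u_a$ of them and cannot be interrupted. As in [1], it is delivered only if all its packets succeed. This happens with probability $p_a=p_{s,i}^{u_a}$, independently of everything before its completion. The expected airtime per delivery is $v_a=u_a/p_a$. For each device, $v_a$ is an increasing function of $u_a$.

The AoI starts at $\delta_i(0)=1$ and evolves as

$$
\delta_i(t+1)=\begin{cases}L_a,&\text{if an update in mode }a\text{ is delivered at time }t+1,\\ \delta_i(t)+1,&\text{otherwise.}\end{cases}\tag{1}
$$

A policy $\pi$ may be randomized and may use the whole history, including all acknowledgments. It must ensure that at most $M$ devices transmit in each minislot. Let $E_i(t)=C_a$ if device $i$ starts an update in mode $a$ at time $t$, and $E_i(t)=0$ otherwise. The average cost is

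$$
J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}\sum_{i=1}^N\big(w_i\delta_i(t)+E_i(t)\big),\tag{2}
$$

and $J^*=\inf_\pi J(\pi)$. The *length ratio* of a network is $\max_a u_a/\min_a u_a$, taken over all modes of all devices.

## III. Update Algorithm

### A. Cost Recursion

For a mode $a\in\mathcal A_i$, define

$$
b_a=\frac{w_iL_a}{p_a}+\sqrt{\frac{w_iC_a}{p_a}}.\tag{3}
$$

This measures what the mode would cost the device if it had a channel to itself. To account for the other devices, fix a price $\lambda>0$ per minislot of airtime. Put $f_{i,0}=\infty$ and define

$$
\Phi_k(\ell)=\sum_{i=1}^N\min\{w_i\ell,\ f_{i,k}\},\qquad 0\le k\le M,\tag{4}
$$

$$
f_{i,k}=\min_{a\in\mathcal A_i}\ \max\Big\{b_a,\ \sqrt{w_iv_a\big(\lambda+\Phi_{k-1}(u_a)\big)}\Big\},\qquad 1\le k\le M.\tag{5}
$$

In particular, $\Phi_0(\ell)=W\ell$, where $W=\sum_iw_i$.

The quantity $\Phi_k(\ell)$ estimates the cost per minislot during an interval of length $\ell$ in which only $k$ channels are available. Each device either stays silent throughout the interval, at a cost of order $w_i\ell$, or keeps updating, at cost $f_{i,k}$. In the second case, each of its transmissions creates a new interval with $k-1$ available channels and is charged for it. The square root in (5) comes from balancing this charge against the AoI.

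We call device $i$ *active* in $(k,\ell)$ if $f_{i,k}\le w_i\ell$, and *silent* otherwise. Let $F(\lambda)=\sum_if_{i,M}$, and let $a_{i,k}$ be a shortest mode of device $i$ among those with $b_a\le f_{i,k}$.

**Lemma 1.**

*A) There is a unique $\lambda^*>0$ with $F(\lambda^*)=\lambda^*$. Moreover, $F(\lambda)\le\lambda$ if and only if $\lambda\ge\lambda^*$.*

*B) The mode $a_{i,k}$ attains the minimum in (5). As $k$ decreases, $f_{i,k}$ does not decrease and the length of $a_{i,k}$ does not increase.*

*Proof:* See Appendix A. ∎

The fixed point can be found by bisection. It bounds the cost of every policy from below.

**Theorem 1.** *Every network satisfies $J^*\ge\lambda^*/(42M)$.*

*Proof:* See Appendix B. ∎

### B. Threshold Structure and Algorithm Design

We now turn the recursion into a policy. Preprocessing must begin before a channel is needed, so the policy follows a random timetable drawn in advance. We draw it backward in time, which lets each transmission be placed before its preprocessing is scheduled.

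**Algorithm 1: Timetable with ranked channels**

1. **Rates.** Evaluate (4) and (5) at $\lambda=\lambda^*$. For $1\le k\le M$, set $y_{i,k}=w_i/(p_af_{i,k})$, where $a=a_{i,k}$.
2. **Context.** Number the channels $1,\ldots,M$. The context of a minislot is $(k,\ell)$, where $k$ is the highest channel not held by an earlier booking, and $\ell$ is the full length of the booking on channel $k+1$. Put $k=0$ if all channels are held, and $\ell=\infty$ if $k=M$.
3. **Booking.** If $k\ge1$, select at most one device. Each device $i$ that is active in $(k,\ell)$ and not busy is selected with probability $y_{i,k}/8$. With $a=a_{i,k}$, the selected device holds channel $k$ for $u_a$ minislots and is busy for $L_a$ minislots, both starting with the current one.
4. **Reversal.** Take this finite Markov chain in steady state over all integer times, and reverse time. Each booking becomes a preprocessing phase followed by a transmission. Execute the updates that start at times $t\ge0$.

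In the executed timetable, a transmission uses channel $k$ only if all higher channels are busy in its last minislot. Its mode depends only on the device and on $k$.

**Theorem 2.** *Algorithm 1 defines a feasible policy $\pi$ that uses neither ages nor acknowledgments, and*

$$
J(\pi)\le121\,\lambda^*\le5082\,M\,J^*.
$$

*Proof:* See Appendix C. ∎

For the two-mode device of [1] with $T_u'<T_u$, write "dir" and "pre" for its modes. By the definition of $a_{i,k}$, the device preprocesses on channel $k$ if and only if

$$
b_{\rm pre}\le\max\Big\{b_{\rm dir},\ \sqrt{w_iv_{\rm dir}\big(\lambda^*+\Phi_{k-1}(T_u)\big)}\Big\}.\tag{6}
$$

The right side does not increase with $k$. Hence there is a threshold $\Omega_i\in\{0,\ldots,M\}$ such that the device preprocesses exactly on the channels $k\le\Omega_i$.

*Remark 1.* Whittle's index policy has no such guarantee, even without a choice of modes. Consider a reliable device with weight $w$, length $u$, and no preprocessing or energy cost. At airtime price $\nu$, the age threshold $\Omega\ge u$ costs $w(u+(\Omega-1)/2)+\nu u/\Omega$, as in [1, Lemma 8]. The index at age $\delta$ is therefore $w\delta(\delta+1)/(2u)$. The policy gives the free channels to the idle devices with the largest indices.

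For $M\ge2$ and an integer $\Lambda\ge 2$, take one short device with $(u,w)=(1,1)$ and $M$ long devices with $(u,w)=(\Lambda,2/\Lambda)$. Reserving a channel for the short device and serving each long one every $2\Lambda$ minislots gives $J^*\le4M+1$.

Under the index policy, exactly one device is left out in each minislot. Every long device is eventually served, since otherwise its index would diverge while the others stayed bounded. From then on its index exceeds $1$, which is the index of the short device just after a delivery. So after each delivery the short device waits until a long transmission ends. Its delivery rate is at most $M/\Lambda$, and the cost is at least $\Lambda/(2M)$.

## IV. Restricted Sets of Modes

Let $J_d^*$ be the optimal cost when each device keeps at most $d$ of its modes. The retained modes are chosen optimally with full knowledge of the network. The scheduler remains unrestricted and may use all ages and acknowledgments.

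### A. Case 1: One Mode per Device

For the device of [1], $d=1$ means choosing between always and never preprocessing. Let $\Gamma_M(\Lambda)$ be the supremum of $J_1^*/J^*$ over all networks with $M$ channels and length ratio at most $\Lambda$. Define

$$
\gamma_M=\frac{2^{M-1}}{(2^M-1)(2^M+2)}.\tag{7}
$$

**Theorem 3.** *Let $\Lambda\ge1$ and $c_0=20328$.*

*A) For one channel, $\Gamma_1(\Lambda)\le5082$.*

*B) For every $M\ge2$,*

$$
\frac{\Lambda^{\gamma_M}}{c_0M(M+1)^2}\ \le\ \Gamma_M(\Lambda)\ \le\ c_0M^2\Lambda^{\gamma_M}.\tag{8}
$$

*The lower bound holds already for $M+1$ reliable devices with zero energy costs. One of them has a direct mode and a preprocessing mode, and the others have only a direct mode.*

*Proof:* For $M=1$, Algorithm 1 uses one mode per device, so A) follows from Theorem 2. For B), see Appendices D and E. ∎

The extremal network for $M=2$ shows the mechanism. Let $g=\Lambda^{1/9}$. Three devices have lengths of about $1$, $g^6$ and $g^9$, and the longest needs to transmit for about a fraction $1/g$ of the time. The middle device can compress its update into one packet, but doing so multiplies its AoI by $g$.

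If the middle device preprocesses only while the longest device transmits, the average cost stays bounded. If it always preprocesses, the cost is of order at least $g$. If it never preprocesses, then during each long transmission it must either stay silent or take the last channel and shut out the shortest device. Even the best compromise, which also slows down the longest device, costs order $g$.

The upper bound in (8) is constructive. The proof selects the fixed modes directly from the recursion (4) and (5).

### B. Case 2: Several Modes per Device

A processor may support many compression levels. The number that must be retained is set by the number of channels.

**Theorem 4.** *Every network with $M$ channels satisfies $J_M^*\le5082\,M\,J^*$. For each $M\ge2$, the ratio $J_{M-1}^*/J^*$ is unbounded, even over networks of $2M$ reliable devices with zero energy costs.*

*Proof:* Algorithm 1 uses only the modes $a_{i,1},\ldots,a_{i,M}$, which gives the first statement. For the second, see Appendix F. ∎

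## V. Conclusion

We have determined the optimal cost of joint preprocessing and non-preemptive scheduling on $M$ channels within a factor $O(M)$. At this level of accuracy, the ages need not be observed, and it suffices to shorten the transmissions as the channels fill up. With two or more channels, fixing the preprocessing decisions can lose a power of the length ratio, and we have found its exact exponent. We have not determined whether a similar threshold policy can achieve a factor independent of $M$.

## Appendix

### A. Proof of Lemma 1

By induction on $k$, every $f_{i,k}$ with $k\ge1$ is nondecreasing in $\lambda$. The same induction shows that replacing $\lambda$ by $c\lambda$, with $c\ge1$, multiplies $f_{i,k}$ and $\Phi_k(\ell)$ by at most $\sqrt c$. Hence

$$
0<F(\lambda)\le F(c\lambda)\le\sqrt c\,F(\lambda).
$$

So $F(\lambda)/\lambda$ is continuous and decreases strictly from $\infty$ to $0$. This proves A).

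Any minimizer $a$ in (5) has $b_a\le f_{i,k}$, so $a_{i,k}$ is no longer than $a$. The square-root term in (5) is a nondecreasing function of the length. Thus $a_{i,k}$ is also a minimizer.

Next, $f_{i,1}\le f_{i,0}$. If $f_{i,k}\le f_{i,k-1}$ for all $i$, then $\Phi_k\le\Phi_{k-1}$, and so $f_{i,k+1}\le f_{i,k}$. The set $\{a:b_a\le f_{i,k}\}$ therefore grows as $k$ decreases, and its shortest length cannot increase. This proves B).

### B. Proof of Theorem 1

Fix a policy and put $\lambda=\lambda^*$. A *$k$-window* is an interval of minislots together with $M-k$ specified transmissions, each of which covers the whole interval. The interval and these transmissions must be determined by the history up to and including the decisions of its first minislot.

Let $V$ be the expected cost per minislot in a $k$-window of length $\ell$, conditional on that history. We prove by induction on $k$ that

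$$
\Phi_k(\ell)\le21MV+\lambda/2.\tag{9}
$$

We use the following fact. If a device has no delivery strictly inside an interval of length $X$, then its ages over that interval sum to at least $X^2/2$.

For $k=0$, the specified transmissions hold all the channels, so there is no delivery strictly inside the window. Then $V\ge W\ell/2$, and (9) holds.

Now let $k\ge1$. Call an update *inner* if it starts and ends within the window and is not one of the specified ones. For $a\in\mathcal A_i$, let $x_a\ell$ be the expected number of inner updates of device $i$ in mode $a$. Let $V_i$ be the share of device $i$ in $V$, and put

$$
s_i=\sum_{a\in\mathcal A_i}p_ax_a,\qquad D_i=\sum_{a\in\mathcal A_i}x_au_a\big(\lambda+\Phi_{k-1}(u_a)\big).
$$

A device handles one update at a time, so $\sum_{a\in\mathcal A_i}x_aL_a\le1$. Also $\sum_{a\in\mathcal A_i}x_aC_a\le V_i$.

Apart from its inner updates, device $i$ has at most one delivery strictly inside the window. Its deliveries thus cut the window into at most $s_i\ell+2$ pieces in expectation. The Cauchy–Schwarz and Jensen inequalities give

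$$
V_i\ge\frac{w_i\ell}{2(s_i\ell+2)}\ge\frac{w_i}{6}\min\{\ell,1/s_i\}.
$$

If $s_i\le1/\ell$, then $w_i\ell\le6V_i$. Otherwise $w_i/s_i\le6V_i$. In that case, draw mode $a$ with probability $p_ax_a/s_i$, and bound the maximum in (5) by the sum. Jensen's inequality yields

$$
f_{i,k}\le\frac{w_i}{s_i}+\sqrt{\frac{w_iV_i}{s_i}}+\sqrt{\frac{w_iD_i}{s_i}}\le9V_i+\sqrt{6V_iD_i}.
$$

In both cases $\min\{w_i\ell,f_{i,k}\}\le9V_i+\sqrt{6V_iD_i}$. Summing over $i$ and applying Cauchy–Schwarz gives

$$
\Phi_k(\ell)\le9V+\Big(6V\sum_iD_i\Big)^{1/2}.\tag{10}
$$

The transmission interval of each inner update is a $(k-1)$-window, since that transmission can be added to the specified ones. Each minislot lies in at most $M$ such intervals. Apply the induction hypothesis to each of them, multiply by its length, sum, and take expectations. This gives

$$
\sum_{i}\sum_{a\in\mathcal A_i}x_au_a\Phi_{k-1}(u_a)\le M(21MV+\lambda/2).
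$$

Since also $\sum_i\sum_ax_au_a\le M$, we obtain $\sum_iD_i\le M(21MV+3\lambda/2)$. Substitute this in (10), and use $\sqrt{\alpha\beta}\le3\alpha/4+\beta/3$ with $\alpha=6MV$ and $\beta=21MV+3\lambda/2$. Then

$$
\Phi_k(\ell)\le9V+4.5MV+7MV+\lambda/2,
$$

which proves (9).

Finally, $[0,T)$ is an $M$-window, and $\Phi_M(T)=F(\lambda^*)=\lambda^*$ for all large $T$. By (9), the expected cost per minislot over $[0,T)$ is at least $\lambda^*/(42M)$.

### C. Proof of Theorem 2

*Feasibility.* For $a=a_{i,k}$, Lemma 1 together with (3) and (5) gives

$$
y_{i,k}L_a\le1,\qquad y_{i,k}C_a\le f_{i,k},\qquad y_{i,k}u_a\big(\lambda^*+\Phi_{k-1}(u_a)\big)\le f_{i,k}.\tag{11}
$$

By Lemma 1 B), the quantity $y_{i,k}u_a=w_iv_a/f_{i,k}$ is largest at $k=M$. There it is at most $f_{i,M}/\lambda^*$. Hence

$$
\sum_iy_{i,k}\,u_{a_{i,k}}\le1\qquad\text{for every }k.\tag{12}
$$

The selection probabilities therefore sum to at most $1/8$. By construction, bookings do not overlap on a channel or at a device.

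*Frequencies of the contexts.* Set $q(M,\infty)=1$ and

$$
q(k-1,\ell')=\sum_\ell q(k,\ell)\sum_{\substack{i\text{ active in }(k,\ell)\\ u_{a_{i,k}}=\ell'}}\frac{y_{i,k}\,\ell'}{8}.
$$

Two facts hold in steady state:

- A given minislot has context $(k,\ell)$ with probability at most $q(k,\ell)$.
- A booking of length $\ell'$ is made on channel $k$ in a given minislot with probability at most $q(k-1,\ell')/\ell'$.

They follow together by downward induction on $k$. The first fact at level $k$ implies the second. The second implies the first at level $k-1$, because context $(k-1,\ell')$ requires such a booking within the previous $\ell'$ minislots.

By the last inequality in (11),

$$
\sum_{\ell'}q(k-1,\ell')\Phi_{k-1}(\ell')\le\frac18\sum_\ell q(k,\ell)\Phi_k(\ell).
$$

Since $\Phi_M(\infty)=\lambda^*$, summing the geometric series gives

$$
\sum_{k,\ell}q(k,\ell)\Phi_k(\ell)\le\tfrac87\lambda^*.\tag{13}
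$$

Define $\tau_i(k,\ell)=\min\{\ell,f_{i,k}/w_i\}$ and $\Theta_i=\sum_{k,\ell}q(k,\ell)\tau_i(k,\ell)$. Then $\Theta_i\ge\tau_i(M,\infty)\ge1$, and $\sum_iw_i\Theta_i$ is the left side of (13). We show that the average AoI of device $i$ is at most $105\,\Theta_i$.

*Gaps between successes.* We work in the time direction of the booking chain. Mark each booking as successful with its probability $p_a$, independently. Call a booking of length $\ell$ on channel $k$ *obstructing* if device $i$ is silent in $(k-1,\ell)$. For $t\ge0$, define the following quantities.

- $Q_t$ is the remaining busy time of device $i$ plus the total remaining channel time of the obstructing bookings, counting only bookings made before $t$.
- $B_t$ is the time since the last successful booking of device $i$ in $[0,t)$, or $t$ if there is none.
- $Y_t$ is zero if no booking is made at $t$. For a booking in mode $a$, it is $u_a\mathbf 1\{\text{obstructing}\}+L_a\mathbf 1\{\text{made by }i\}$.

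Then $Q_{t+1}\le Q_t-\mathbf 1\{Q_t>0\}+Y_t$. Let $\mathbb E_t$ denote expectation given the chain and the marks before the selection at $t$. By (11) and (12), $\mathbb E_tY_t\le1/4$.

In a context where $i$ is active, $y_{i,k}L_a^2\le1/y_{i,k}\le\tau_i(k,\ell)$ for $a=a_{i,k}$. The two facts above and $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$ therefore give

$$
4\,\mathbb EY_t^2\le8\sum_{(k,\ell):\ i\text{ silent}}q\,\tau_i+\sum_{(k,\ell):\ i\text{ active}}q\,\tau_i.\tag{14}
$$

Put $Z_t=B_t+2Q_t$. If $Q_t>0$, then $0\le Z_{t+1}\le Z_t-1+2Y_t$, so

$$
\mathbb E_tZ_{t+1}^2\le Z_t^2-Z_t+1+4\,\mathbb E_tY_t^2.
$$

If $Q_t=0$, then device $i$ is not busy and is active in the current context. It makes a successful booking with probability $1/(8\tau)$, where $\tau$ is the value of $\tau_i$ in that context. Moreover, $Z_{t+1}\le Z_t\mathbf 1\{\text{no such booking}\}+1+2Y_t$. Thus

$$
\mathbb E_tZ_{t+1}^2\le Z_t^2-\frac{Z_t^2}{8\tau}+3Z_t+2+4\,\mathbb E_tY_t^2\le Z_t^2-Z_t+32\tau+2+4\,\mathbb E_tY_t^2,
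$$

where we used $4Z-Z^2/(8\tau)\le32\tau$. Taking expectations in both cases and using (14), we obtain

$$
\mathbb EZ_{t+1}^2-\mathbb EZ_t^2\le-\mathbb EZ_t+33\Theta_i+2\le-\mathbb EZ_t+35\Theta_i.
$$

Since $Z_0$ is bounded, $\sum_{t=1}^T\mathbb EB_t\le35\Theta_iT+O(1)$. Let $X_0,X_1,\ldots$ be the lengths of the pieces into which the successful bookings of $i$ cut $[0,T]$. Then $\sum_{t=1}^TB_t\ge\frac12\sum_nX_n^2$, and so

$$
\mathbb E\sum_nX_n^2\le70\,\Theta_iT+O(1).\tag{15}
$$

*Reversal.* A successful booking at chain time $t$ becomes a delivery at real time $-t$. By stationarity, (15) also holds for the pieces cut by these deliveries in real time.

At most one update of device $i$ straddles time $0$ and is not executed. Omitting it can merge the first two pieces. This adds $2X_0X_1$ to the sum of squares, with $X_0\le\max_aL_a$, so its expected contribution is $O(\sqrt T)$ by (15).

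In the executed timetable, piece $0$ begins with age $1$. Piece $n\ge1$ begins with age at most $X_{n-1}$, because the delivered update started within the previous piece. The ages over $[0,T)$ therefore sum to at most

$$
X_0^2+\sum_{n\ge1}\Big(X_{n-1}X_n+\tfrac12X_n^2\Big)\le\tfrac32\sum_nX_n^2.
$$

Hence the average AoI of device $i$ is at most $105\,\Theta_i$.

By (11), the total energy cost per minislot is at most one eighth of the left side of (13). Therefore $J(\pi)\le(105+\frac18)\cdot\frac87\lambda^*\le121\lambda^*$. Theorem 1 gives the second inequality.

### D. Proof of the Upper Bound in Theorem 3

Multiplying all weights and energy costs by a constant multiplies $\lambda^*$ and all average costs by that constant. So assume $\lambda^*=1$, and evaluate $f_{i,k}$ and $\Phi_k$ at $\lambda=1$. Put

$$
g=\Lambda^{\gamma_M},\qquad G_k=g^{2^{1-k}},\qquad e_k=\frac1{2^{k+1}-1}.
$$

Then $G_1=g$, $G_k=\sqrt{G_{k-1}}$ and $e_k=e_{k-1}/(2+e_{k-1})$. By (7),

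$$
\Lambda^{e_{M-1}}=g^2G_{M-1}.\tag{16}
$$

*Choice of the modes.* Let $S_M$ contain all devices. For $1\le k<M$, let

$$
S_k=\{i:\ \Phi_k(f_{i,k}/w_i)\le G_k\}.
$$

Evaluating $\Phi_k$ at the largest ratio $f_{i,k}/w_i$ in $S_k$ shows that $\sum_{i\in S_k}f_{i,k}\le G_k$.

Let $k(i)$ be the least $k$ with $i\in S_k$, and let device $i$ keep only the mode $a_{i,k(i)}$. Write $b_i,u_i,v_i$ for its parameters, and put $m_i=\sqrt{w_iv_i}$. Since $b_i\le f_{i,k(i)}$,

$$
\sum_ib_i\le1+\sum_{k=1}^{M-1}G_k\le Mg.\tag{17}
$$

If $i\in S_k$, the retained mode is no longer than $a_{i,k}$ by Lemma 1 B). Hence

$$
m_i\sqrt{1+\Phi_{k-1}(u_i)}\le f_{i,k}\qquad\text{for }i\in S_k.\tag{18}
$$

Taking $k=M$ gives $\sum_im_i\le1$. Let $u_{\min}$ be the shortest length in the network. Since $w_iu_i\le m_i^2$, we also have $Wu_{\min}\le1$.

*Comparison of the two recursions.* Let $\hat f_{i,k}$ and $\hat\Phi_k$ be given by (4) and (5) for the restricted network, at the price $\hat\lambda=4Mg$. Since $Mg\ge2$,

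$$
Mg+g+\sqrt{2\hat\lambda}\le\hat\lambda.\tag{19}
$$

Put $z_0(\ell)=1$, and $z_k(\ell)=\min\{1,\Phi_k(\ell)/G_k\}$ for $k\ge1$. We claim that

$$
\hat\Phi_k(\ell)\le\hat\lambda+(\ell/u_{\min})^{e_k}\,z_k(\ell)^{1+e_k},\qquad0\le k\le M-1.\tag{20}
$$

For $k=0$ this follows from $Wu_{\min}\le1$. Assume it for $k-1$, and abbreviate $e=e_{k-1}$ and $\zeta_i=z_{k-1}(u_i)$. Then

$$
\hat f_{i,k}\le b_i+m_i\sqrt{2\hat\lambda}+m_i(u_i/u_{\min})^{e/2}\zeta_i^{(1+e)/2}.\tag{21}
$$

Apply $\min\{\alpha,\beta\}\le\alpha^{e_k}\beta^{1-e_k}$, with $\alpha=w_i\ell\le m_i^2\ell/u_i$ and with $\beta$ the last term of (21). The powers of $u_i$ cancel, and we obtain

$$
\min\{w_i\ell,\hat f_{i,k}\}\le b_i+m_i\sqrt{2\hat\lambda}+(\ell/u_{\min})^{e_k}\big(m_i\sqrt{\zeta_i}\big)^{1+e_k}.\tag{22}
$$

When summing (22), we use (17), (19) and $\sum_i\alpha_i^{1+e_k}\le(\sum_i\alpha_i)^{1+e_k}$. There are three cases.

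1. Suppose $\Phi_k(\ell)>G_k$. Then $z_k(\ell)=1$. Summing (22) over all devices and using $\sum_im_i\sqrt{\zeta_i}\le1$ gives (20).

2. Suppose $\Phi_k(\ell)\le G_k$ and $k\ge2$. The devices that are silent in $(k,\ell)$ in the original network contribute at most $\Phi_k(\ell)\le g$ to $\hat\Phi_k(\ell)$. Every active device has $f_{i,k}/w_i\le\ell$ and so belongs to $S_k$. By (18),
$$
\sum_{i\text{ active}}m_i\sqrt{\zeta_i}\le\frac{\sum_{i\text{ active}}f_{i,k}}{\sqrt{G_{k-1}}}\le\frac{\Phi_k(\ell)}{G_k}=z_k(\ell).
$$
Summing (22) over the active devices gives (20).

3. Suppose $k=1$ and $\Phi_1(\ell)\le g$. The active devices again belong to $S_1$. Since $\hat\Phi_0=\Phi_0$, (18) gives $\hat f_{i,1}\le b_i+m_i\sqrt{\hat\lambda}+f_{i,1}$ for each of them. Hence $\hat\Phi_1(\ell)\le Mg+\sqrt{\hat\lambda}+\Phi_1(\ell)\le\hat\lambda$.

This proves (20), so (21) also holds for $k=M$. For that level, (18) gives $\sum_im_i\sqrt{\zeta_i}\le1/\sqrt{G_{M-1}}$. Summing (21) and using $\zeta_i\le1$, (16) and (19), we find

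$$
\sum_i\hat f_{i,M}\le Mg+\sqrt{2\hat\lambda}+\sqrt{\Lambda^{e_{M-1}}/G_{M-1}}=Mg+\sqrt{2\hat\lambda}+g\le\hat\lambda.
$$

By Lemma 1 A), the fixed point of the restricted network is at most $4Mg$. Theorem 2 gives $J_1^*\le484Mg$, while Theorem 1 gives $J^*\ge1/(42M)$. Thus $J_1^*/J^*\le c_0M^2g$.

### E. Proof of the Lower Bound in Theorem 3

Keep $g$ and $G_k$ from Appendix D. For $1\le k\le M$, put

$$
R_k=(g^2G_{M-1})^{2^{M-k}},\qquad U_k=R_1\cdots R_k,\qquad U_0=1.
$$

Then $R_{k+1}=\sqrt{R_k}$, and $U_M=\Lambda$ by (16).

Take reliable devices $0,\ldots,M$ with zero energy costs. Device $j$ has a direct mode of length $u_j=\lfloor U_j\rfloor\ge U_j/2$. The weights are $w_j=1/U_j$ for $j<M$, and $w_M=1/(G_{M-1}U_M)$. Device $1$ also has a mode of length $1$ with preprocessing time $\lfloor gU_1\rfloor$. For this mode, $g\le b_a\le2g$. The length ratio is at most $\Lambda$.

*Both modes available.* Take $\lambda=2(M+1)^2$, so that $(M+1)\sqrt{2\lambda}=\lambda$. We first show that $\Phi_k(u_k)\le\lambda$ for $0\le k\le M-1$. Each device $j\ge k$ contributes at most $w_ju_k\le1$. Each device $j<k$ has $u_j\le u_{k-1}$, so by induction its direct mode gives

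$$
f_{j,k}\le\sqrt{2\lambda}\qquad(j<k).\tag{23}
$$

Summing the $M+1$ contributions proves the claim. It follows that (23) also holds for $k=M$.

Next we show that $\Phi_k(u_{k+1})\le\lambda G_k$ for $1\le k\le M-1$. The devices $j>k$ contribute at most $1$ each, and the devices $j<k$ satisfy (23). It remains to check that $f_{k,k}\le\sqrt{2\lambda}\,G_k$. For $k=1$, the preprocessing mode gives $f_{1,1}\le\max\{2g,\sqrt{2\lambda}\}\le\sqrt{2\lambda}\,G_1$. For $k\ge2$, induction gives $f_{k,k}\le\sqrt{\lambda+\lambda G_{k-1}}\le\sqrt{2\lambda}\,G_k$.

Finally, $w_Mu_M\le1/G_{M-1}$ and $\Phi_{M-1}(u_M)\le\lambda G_{M-1}$ give $f_{M,M}\le\sqrt{2\lambda}$. Together with (23), this yields $F(\lambda)\le\lambda$. By Lemma 1 A) and Theorem 2,

$$
J^*\le242(M+1)^2.
$$

*One mode retained.* Evaluate the recursion of the restricted network at its own fixed point. If device $1$ keeps its preprocessing mode, then $f_{1,M}\ge g$.

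If it keeps its direct mode, we claim that $\Phi_{k-1}(u_k)\ge R_k/2$ for $1\le k\le M$. For $k=1$, we have $\Phi_0(u_1)\ge w_0u_1\ge R_1/2$. If the claim holds for some $k<M$, then

$$
f_{k,k}\ge\sqrt{w_ku_kR_k/2}\ge R_{k+1}/2\qquad\text{and}\qquad w_ku_{k+1}\ge R_{k+1}/2.
$$

So device $k$ alone contributes at least $R_{k+1}/2$ to $\Phi_k(u_{k+1})$, which completes the induction. Consequently,

$$
f_{M,M}\ge\sqrt{\frac{R_M}{4G_{M-1}}}=\frac g2.
$$

For either choice, the fixed point is at least $g/2$. Theorem 1 gives $J_1^*\ge g/(84M)$, and hence $J_1^*/J^*\ge g/(c_0M(M+1)^2)$.

### F. Proof of Theorem 4

Fix $M\ge2$ and an integer $n\ge2$. Define

$$
H_k=n^{3^{M-k}-1}\ \ (1\le k\le M),\qquad r_k=\frac{H_k^2}{H_{k-1}}=n^{-3^{M-k}-1}\ \ (2\le k\le M),
$$

and $R=(nH_1/r_2)^2$. Then $H_M=1$, $H_{k-1}\ge n^2H_k$ and $r_{k+1}\ge n^2r_k$.

Take $N=2M$ reliable devices $0,\ldots,2M-1$ with zero energy costs. Device $0$ has weight $1$ and one mode, with $u=L=1$. Device $j\ge1$ has weight $R^{-j}$ and modes $1,\ldots,M$. Its mode $k$ has total duration $H_kR^j$, so the value (3) of this mode is $H_k$. The length of mode $k$ is $1$ if $k=1$, and $r_kR^j$ if $k\ge2$. All these durations are integers.

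*All modes available.* Take $\lambda=2N^2$, so that $N\sqrt{2\lambda}=\lambda$ and $W\le\lambda$. We show by induction that $f_{j,k}\le\sqrt{2\lambda}\,H_k$ for all $j$, and hence that $\Phi_k\le\lambda H_k$.

For device $0$ the bound follows from $\Phi_{k-1}(1)\le W$. For $j\ge1$ we use mode $k$. Its square-root term in (5) is at most $\sqrt{\lambda+W}$ if $k=1$. If $k\ge2$, it is at most $\sqrt{2\lambda r_kH_{k-1}}=\sqrt{2\lambda}\,H_k$. Thus $F(\lambda)\le\lambda$, and $J^*\le242N^2$ for every $n$.

*At most $M-1$ modes retained.* Fix any such choice, and evaluate the recursion of the restricted network at its fixed point. We use two observations.

1. Let $j\ge1$. At level $k=1$, every mode other than mode $1$ has a square-root term of at least $\sqrt{r_2\cdot r_2R}=nH_1$. Hence $f_{j,1}\ge H_1$. If device $j$ lacks mode $1$, then $f_{j,1}\ge nH_1$.

2. Let $j,k\ge2$, and suppose $f_{j-1,k-1}\ge cH_{k-1}$ with $1\le c\le n$. Every mode $k'<k$ of device $j$ has value $H_{k'}\ge n^2H_k$ in (3). Every mode $k'\ge k$ has a length $u$ with $w_{j-1}u\ge r_2R\ge cH_{k-1}$, so $\Phi_{k-1}(u)\ge cH_{k-1}$. Its square-root term is then at least $\sqrt{c\,r_{k'}/r_k}\,H_k$. Hence $f_{j,k}\ge\sqrt c\,H_k$. If device $j$ lacks mode $k$, then $f_{j,k}\ge nH_k$.

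Taking $c=1$ shows that $f_{j,k}\ge H_k$ whenever $j\ge k$. Device $M$ lacks some mode $k$, and so $f_{M,k}\ge nH_k$. Applying the second observation $M-k$ more times gives

$$
f_{2M-k,\,M}\ge n^{2^{k-M}}\ge n^{2^{1-M}}.
$$

By Theorem 1, $J_{M-1}^*\ge n^{2^{1-M}}/(42M)$. This tends to infinity with $n$, while $J^*$ stays bounded.
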